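# HARD-EDGE PARAMETRIC CORRELATIONS OF THE LAGUERRE UNITARY ENSEMBLE FROM LAGRANGE INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Macêdo's formula for the parametric two-point function at the hard edge of the Laguerre ensemble. The proof covers the stationary Brownian motion model with $\beta=2$ and every $\alpha>-1$. For finitely many levels the correlator follows from three elementary properties of polynomial interpolation at the levels, without fermions or determinants. The hard-edge limit then reduces to the convergence of the negative binomial distribution to the gamma distribution.

PACS numbers: 05.40.-a, 02.10.Yn, 73.23.-b

&nbsp;

Dyson's Brownian motion model [1] describes the response of a random spectrum to a perturbation as a diffusion. The levels move as repelling particles, and the square of the perturbation plays the part of time. In the bulk of the spectrum this model reproduces the universal parametric correlations of disordered metals [2]. In 1994 Macêdo [3] set up the corresponding model for the Laguerre ensemble, which is used to describe the transmission eigenvalues of a disordered conductor. His main result is an exact expression, for unitary symmetry ($\beta=2$), for the two-point function near the hard edge. It is reproduced as Eq. (4) below.

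The derivation outlined in Ref. 3 has two parts. The Fokker-Planck equation is first transformed into a Schrödinger equation for free fermions. Their density correlator is then evaluated from the asymptotics of the Laguerre functions. To make the second part rigorous one must control an infinite sum over the degree of these functions.

The hard edge has since been studied by supersymmetry [4] and, most completely, by determinantal methods. Forrester, Nagao and Honner [5] start from the determinantal $N$-body Green function and reach the limit through Laguerre asymptotics, Stirling's formula and Riemann sums. Tracy and Widom [6] treat integer $\alpha$ with a unitary group integral and a streamlined form of the Eynard-Mehta theorem [7]. Wu [8] gives a detailed proof of locally uniform convergence to the extended Bessel kernel for $\alpha\ge0$. Katori and Tanemura [9] treat noncolliding squared Bessel processes for all $\alpha>-1$. These methods yield all the higher correlation functions as well.

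The aim of this letter is to show that the two-point function needs much less. We use no Schrödinger equation, transition density or determinant identity. Their place is taken by a trace, one application of the chain rule, and an exchange of two integration variables. In the limit, a binomial series replaces the large-degree asymptotics, Stirling's formula and the Riemann sums. Three textbook facts are quoted, each stated where it is used: the defining formulas of the Laguerre polynomials, the density of polynomials in $L^2$, and the continuity theorem for Laplace transforms.

Several ingredients have a history. Lagrange polynomials at the particle positions enter Katori's determinantal martingales [9], which are the closest precedent for our treatment of the dynamics. They also appear in a recent free-fermion solution of a lattice model [10]. The first identity in Eq. (12) is a theorem of Ermakov and Zolotukhin [11], for which we give a proof without determinants. Studying such diffusions through symmetric polynomials is the strategy of Ref. 12. The termwise limit of the Laguerre series is the classical route to the Mehler-Heine formula [13], and a spectral view of edge limits was developed by Bornemann [14]. What we add is the direct derivation of Eqs. (11) and (12), and their assembly into a complete proof.

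Let $\alpha>-1$ and $c,\gamma>0$. For $\beta=2$ the equilibrium density of the $N$ levels $x_i>0$ is

$$
P_0=C_N\prod_{i<m}(x_i^2-x_m^2)^2\prod_i w(x_i),\qquad w(x)=x^{2\alpha+1}e^{-cx^2}. \tag{1}
$$

A perturbation $\delta u$ corresponds to the time $t=\delta u^2/\gamma$ in the Fokker-Planck equation

$$
\frac{\partial P}{\partial t}=\sum_i\partial_i\Bigl(P\,\partial_iW+\tfrac12\partial_iP\Bigr),\qquad W=-\tfrac12\ln P_0, \tag{2}
$$

where $\partial_i=\partial/\partial x_i$ and no probability flows through the boundary. Brackets $\langle\cdots\rangle$ denote averages in the stationary process. For linear statistics $F=\sum_if(x_i)$ and $G=\sum_ig(x_i)$, the level density $\rho_N$ and the two-point function $S_N$ are defined by

$$
\langle F\rangle=\int f\rho_N\,dx,\qquad
\langle G(0)F(t)\rangle-\langle G\rangle\langle F\rangle=\iint g(x)f(x')\,S_N(x,x',\delta u)\,dx\,dx'. \tag{3}
$$

The result to be proved is the following. *Fix $\alpha>-1$, $\gamma>0$, $\rho_0>0$ and $\delta u\ne0$. Let $N\to\infty$ and $c\to0$ with $2\sqrt{Nc}\to\pi\rho_0$. Then $S_N$ converges, uniformly for $x,x'$ in compact subsets of $(0,\infty)$, to*

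$$
\begin{aligned}
S(x,x',\delta u)={}&\pi^4\rho_0^4\,xx'\int_0^1\!ds\int_1^\infty\!ds'\,ss'\,
\exp\Bigl(\frac{\pi^2\rho_0^2\,\delta u^2}{2\gamma}(s^2-s'^2)\Bigr)\\
&\times J_\alpha(\pi\rho_0xs)\,J_\alpha(\pi\rho_0x's)\,J_\alpha(\pi\rho_0xs')\,J_\alpha(\pi\rho_0x's').
\end{aligned} \tag{4}
$$

*In the same sense $\rho_N(x)$ converges to $\rho(x)=K(x,x)$, where*

$$
K(x,x')=\int_0^1\kappa_s(x,x')\,ds,\qquad
\kappa_s(x,x')=\pi^2\rho_0^2\,s\sqrt{xx'}\,J_\alpha(\pi\rho_0xs)J_\alpha(\pi\rho_0x's). \tag{5}
$$

*For $\delta u=0$, $S_N$ converges as a distribution on $(0,\infty)^2$ to $\rho(x)\delta(x-x')-K(x,x')^2$.* This last expression is the meaning of (4) at $\delta u=0$, in view of the closure relation $\int_0^\infty\kappa_s\,ds=\delta(x-x')$.

We turn to the proof. The generator of the diffusion (2) is

$$
\mathcal L=\sum_i(D_i+b_i\partial_i),\qquad
D=\frac12\frac{d^2}{dy^2}+\Bigl(\frac{\alpha+1/2}{y}-cy\Bigr)\frac{d}{dy},\qquad
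b_i=\sum_{m\ne i}\frac{2x_i}{x_i^2-x_m^2}, \tag{6}
$$

where $D_i$ is $D$ acting on $x_i$. Apart from stationarity, we use only the weak form [15] of (2),

$$
\frac{d}{dt}\langle G(0)A(t)\rangle=\langle G(0)\,(\mathcal LA)(t)\rangle, \tag{7}
$$

for bounded $G$ and symmetric polynomials $A$ in the $x_i^2$.

Write $(h,v)=\int_0^\infty h(y)v(y)w(y)\,dy$. Let $p_n(y)$ be the Laguerre polynomial $L_n^\alpha(cy^2)$, normalized so that $(p_n,p_m)=\delta_{nm}$. Laguerre's differential equation [13] reads $Dp_n=-2cn\,p_n$. For a function $f$ we put $f_{nm}=(fp_n,p_m)$.

Let $V$ be the span of $p_0,\dots,p_{N-1}$, that is, the polynomials of degree less than $N$ in $y^2$. For distinct positive levels, an element of $V$ is determined by its values at $x_1,\dots,x_N$. The element that agrees there with a given function $h$ is

$$
Ih=\sum_ih(x_i)\,\ell_i,\qquad \ell_i(y)=\prod_{m\ne i}\frac{y^2-x_m^2}{x_i^2-x_m^2}. \tag{8}
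$$

From now on the indices $j$ and $k$ always satisfy $0\le j<N\le k$. We define functions $a_{jk}$ of the levels by

$$
Ip_k=\sum_ja_{jk}\,p_j. \tag{9}
$$

They are symmetric polynomials in the $x_i^2$, because $Ip_k$ is the remainder of $p_k$ on division by $\prod_i(y^2-x_i^2)$. We claim that, for every even polynomial $f$ and every bounded measurable $g$,

$$
F=\sum_jf_{jj}+\sum_{j,k}f_{jk}\,a_{jk}, \tag{10}
$$

$$
\mathcal La_{jk}=-2c(k-j)\,a_{jk}, \tag{11}
$$

$$
\langle a_{jk}\rangle=0,\qquad\langle G\,a_{jk}\rangle=g_{jk}. \tag{12}
$$

Equation (10) is a trace. The linear map $v\mapsto I(fv)$ on $V$ has the eigenvectors $\ell_i$ with eigenvalues $f(x_i)$, so its trace is $F$. In the basis $p_j$ the same trace is $\sum_j(p_j,I(fp_j))$. Inserting the finite expansion $fp_j=\sum_{n\ge0}f_{jn}p_n$ gives (10).

Equation (11) holds because the repulsive force on a level is the slope of its Lagrange polynomial: by (6) and (8), $b_i=\ell_i'(x_i)$. Consider the interpolation error $r=p_k-Ip_k$. A prime denotes $\partial/\partial y$, while $\partial_i$ and $\mathcal L$ act on the levels at fixed $y$.

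The identity $r(x_m)=0$ holds for all positions of the levels. Differentiating it with respect to $x_i$ gives $(\partial_ir)(x_m)=-\delta_{im}r'(x_i)$. Since $\partial_ir$ belongs to $V$, it follows that

$$
\partial_ir=-r'(x_i)\,\ell_i,\qquad\text{and hence}\qquad(\partial_ir')(x_i)=-b_i\,r'(x_i).
$$

Now apply the generator to the identity $r(x_i)=0$. The chain rule gives

$$
0=(\mathcal Lr+Dr)(x_i)+b_i\,r'(x_i)+(\partial_ir')(x_i), \tag{13}
$$

and the last two terms cancel. Therefore

$$
(\mathcal L+D+2ck)\,r=-\sum_j\bigl[\mathcal La_{jk}+2c(k-j)a_{jk}\bigr]p_j
$$

vanishes at every level. It belongs to $V$, so it is zero. This is (11).

Equation (12) comes from a symmetry. By (1) and (8), the product $\ell_i(y)w(y)P_0$ equals

$$
w(x_i)\,w(y)\prod_{m\ne i}(x_i^2-x_m^2)(y^2-x_m^2)
$$

times a factor containing neither $x_i$ nor $y$. It is thus unchanged when $x_i$ and $y$ are exchanged. Let $\Phi(y,x_1,\dots,x_N)$ be bounded and symmetric in all $N+1$ variables. Expanding $Ip_k$ by (8) and making this exchange in the $i$th term, we obtain

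$$
\bigl\langle(\Phi p_j,Ip_k)\bigr\rangle=\bigl\langle(\Phi p_k,Ip_j)\bigr\rangle=\bigl\langle(\Phi p_k,p_j)\bigr\rangle. \tag{14}
$$

All the integrals converge absolutely. The choice $\Phi=1$ gives $\langle a_{jk}\rangle=0$, so that $\langle Ip_k\rangle=0$. For $\Phi=G+g(y)$, the left side of (14) is $\langle Ga_{jk}\rangle+(gp_j,\langle Ip_k\rangle)=\langle Ga_{jk}\rangle$. The right side is $\langle G\rangle(p_k,p_j)+g_{jk}=g_{jk}$. This proves (12).

The three identities solve the problem at finite $N$. Averaging (10) gives $\langle F\rangle=\sum_jf_{jj}$ for all even polynomials $f$. By (1), $\rho_N/w$ is itself an even polynomial, so $\rho_N=w\sum_jp_j^2$. Next, (7), (11) and (12) give $\langle G(0)a_{jk}(t)\rangle=g_{jk}e^{-2c(k-j)t}$. By (10), therefore,

$$
\langle G(0)F(t)\rangle-\langle G\rangle\langle F\rangle=\sum_{j,k}g_{jk}\,f_{jk}\,e^{-2c(k-j)t},\qquad t\ge0. \tag{15}
$$

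Both sides of (15) are continuous in $f$ for the norm $\|f\|^2=\int f^2\rho_N\,dx=\sum_j(fp_j,fp_j)$. On the left this follows from $\langle F^2\rangle\le N\|f\|^2$, and on the right from Bessel's inequality. Polynomials in $\lambda$ are dense in $L^2$ of any measure on the line that integrates $e^{\epsilon|\lambda|}$ for some $\epsilon>0$ [16]. Taking $\lambda=x^2$, we conclude that (15) holds for all bounded measurable $f$.

For $t>0$, Eq. (15) says that

$$
S_N=w(x)w(x')\Bigl[\sum_{j<N}p_j(x)p_j(x')e^{2cjt}\Bigr]\Bigl[\sum_{k\ge N}p_k(x)p_k(x')e^{-2ckt}\Bigr]. \tag{16}
$$

The series converges locally uniformly, by (20) and (21) below. For $t=0$, Parseval's identity turns (15) into

$$
S_N=\rho_N(x)\,\delta(x-x')-w(x)w(x')\Bigl[\sum_{j<N}p_j(x)p_j(x')\Bigr]^2. \tag{17}
$$

It remains to take the limit. Write $(a)_m=\Gamma(a+m)/\Gamma(a)$ and $z_+=\max(z,0)$. For $c,E,x\ge0$ define

$$
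\phi_c(E,x)=\sum_{m\ge0}\frac{(-x^2)^m}{m!\,(\alpha+1)_m}\prod_{l=0}^{m-1}(E-lc)_+ . \tag{18}
$$

The series and the norm of the Laguerre polynomials [13] are

$$
L_n^\alpha(cx^2)=\frac{(\alpha+1)_n}{n!}\,\phi_c(nc,x),\qquad
\int_0^\infty L_n^\alpha(cx^2)^2\,w(x)\,dx=\frac{\Gamma(n+\alpha+1)}{2c^{\alpha+1}\,n!}.
$$

The two brackets in (16) are therefore the integrals

$$
\int\phi_c(E,x)\,\phi_c(E,x')\,e^{\pm2tE}\,d\mu_c(E),\qquad
\mu_c=\frac{2c^{\alpha+1}}{\Gamma(\alpha+1)}\sum_{n\ge0}\frac{(\alpha+1)_n}{n!}\,\delta_{nc}, \tag{19}
$$

taken over $[0,Nc)$ with the upper sign and over $[Nc,\infty)$ with the lower sign. Here $\delta_{nc}$ is the unit mass at $E=nc$.

For any $\epsilon>0$, the product in (18) is at most $E^m\le m!\,\epsilon^{-m}e^{\epsilon E}$. Hence $\phi_c(E,x)$ is jointly continuous in $(c,E,x)$, including at $c=0$, and

$$
|\phi_c(E,x)|\le e^{\epsilon E}\sum_{m\ge0}\frac{(x^2/\epsilon)^m}{(\alpha+1)_m}\le Ce^{\epsilon E}, \tag{20}
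$$

where $C$ depends only on $\alpha$, $\epsilon$ and an upper bound for $x$. For any $\theta>0$, the binomial series gives, as $c\to0$,

$$
\int e^{-\theta E}d\mu_c=\frac{2}{\Gamma(\alpha+1)}\Bigl(\frac{c}{1-e^{-c\theta}}\Bigr)^{\alpha+1}
\longrightarrow\frac{2\,\theta^{-\alpha-1}}{\Gamma(\alpha+1)}=\int e^{-\theta E}d\mu_0, \tag{21}
$$

where $d\mu_0=2E^\alpha\,dE/\Gamma(\alpha+1)^2$. Finite measures on $[0,\infty)$ converge weakly to a finite measure if their Laplace transforms converge to its transform at every nonnegative argument [17]. Thus $e^{-\theta E}\mu_c\to e^{-\theta E}\mu_0$ weakly. Up to normalization, this is the convergence of the negative binomial law to the gamma law.

We can now let $c\to0$ in (19). The endpoint $Nc$ tends to $\pi^2\rho_0^2/4$, where $\mu_0$ has no atom, so the weak convergence persists on each of the two ranges. On the bounded range the integrand converges uniformly, for any $t\ge0$. On the unbounded range, with $t>0$, take $\theta=t$ and $\epsilon=t/4$. The function integrated against $e^{-tE}\mu_c$ is then jointly continuous and bounded by $C^2e^{-tE/2}$, so it converges uniformly on $E\ge0$.

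Both integrals therefore tend to their values at $c=0$. The argument is unchanged if $(x,x')$ is replaced by a convergent sequence, so the convergence is locally uniform.

At $c=0$ the series (18) is that of the Bessel function,

$$
\phi_0(E,x)=\Gamma(\alpha+1)\,(x\sqrt E)^{-\alpha}J_\alpha(2x\sqrt E).
$$

Attach to each bracket in (16) the factor $\sqrt{w(x)w(x')}$, which tends to $(xx')^{\alpha+1/2}$, and substitute $E=\pi^2\rho_0^2s^2/4$. The two ranges become $0<s<1$ and $s>1$, and

$$
(xx')^{\alpha+1/2}\phi_0(E,x)\phi_0(E,x')\,e^{\pm2tE}d\mu_0(E)
=\kappa_s(x,x')\exp\Bigl(\pm\frac{\pi^2\rho_0^2\,\delta u^2}{2\gamma}s^2\Bigr)ds. \tag{22}
$$

The product of the two integrals is (4). At $t=0$ the first integral is $K(x,x')$, which gives the stated limits of $\rho_N$ and of (17). The proof is complete.

To summarize, the hard-edge two-point function of the stationary $\beta=2$ model follows, for all $\alpha>-1$, from the interpolation identities (10)–(12) and the binomial sum (21). The link with the fermions of Ref. 3 is Cramer's rule, which identifies $a_{jk}$ with a particle-hole state divided by the ground state, but the proof never constructs these states. The role of unitary symmetry can be read off from (13). For general $\beta$ the mixed derivative there carries a factor $2/\beta$, so it cancels the level repulsion only when $\beta=2$. The hydrodynamic approximations given in Ref. 3 for other values of $\beta$ are a separate matter and have not been considered here.

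**References**

[1] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[2] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993); C. W. J. Beenakker, ibid. **70**, 4126 (1993).

[3] A. M. S. Macêdo, *Universal parametric correlations in the transmission eigenvalue spectra of disordered conductors*, Phys. Rev. B **49**, 16841 (1994).

[4] A. V. Andreev, B. D. Simons and N. Taniguchi, Nucl. Phys. **B432**, 487 (1994).

[5] P. J. Forrester, T. Nagao and G. Honner, Nucl. Phys. **B553**, 601 (1999). See also P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chap. 11.

[6] C. A. Tracy and H. Widom, Commun. Math. Phys. **252**, 7 (2004).

[7] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

[8] X. Wu, *The Bessel line ensemble*, arXiv:2109.09070, Appendix C.

[9] M. Katori and H. Tanemura, J. Stat. Phys. **142**, 592 (2011); M. Katori, Stochastic Process. Appl. **124**, 3724 (2014).

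[10] A. Zahra, J. Dubail and G. M. Schütz, *Exact results for the symmetric Dyson exclusion process*, arXiv:2607.28807.

[11] S. M. Ermakov and V. G. Zolotukhin, Theory Probab. Appl. **5**, 428 (1960). For extensions and history see A. Kassel and T. Lévy, *On the mean projection theorem for determinantal point processes*, arXiv:2203.04628.

[12] K. Ramanan and M. Shkolnikov, arXiv:1608.01597; T. Assiotis, arXiv:1609.03764.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, Providence, 1975). The formulas we use are in Sec. 5.1. The Mehler-Heine formula is in Sec. 8.1.

[14] F. Bornemann, SIGMA **12**, 083 (2016).

[15] In the variables $\lambda_i=x_i^2$ the process (2) is
$$d\lambda_i=2\sqrt{\lambda_i}\,dB_i+\Bigl(2\alpha+2-2c\lambda_i+\sum_{m\ne i}\frac{4\lambda_i}{\lambda_i-\lambda_m}\Bigr)dt,$$
with independent Brownian motions $B_i$. The origin is reflecting for $-1<\alpha<0$. Equation (7) is Itô's formula for $A$, whose martingale term is square integrable because $P_0$ has all moments. For existence, uniqueness and absence of collisions when $c=0$, see P. Graczyk and J. Małecki, *Strong solutions of non-colliding particle systems*, Electron. J. Probab. **19** (2014), Corollary 6.5. If $\Lambda$ is that process, the one with $c>0$ is $e^{-2ct}\Lambda\bigl((e^{2ct}-1)/(2c)\bigr)$.

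[16] C. F. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed. (Cambridge University Press, 2014), Chap. 3.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, New York, 1971), Sec. XIII.1.
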